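# On measuring functions over biological sequence space: sharp sample-size thresholds for gauge-fixed weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gauge-fixed weights and epistatic coefficients describe how subsequences contribute to the function of a biological sequence. Petti et al. recently showed that, under a product-kernel Gaussian process prior, the posterior of any such statistic can be computed efficiently even for long sequences. Here we determine how many noisy measurements are needed for that posterior to be informative. For product kernels and statistics that factor over positions, we prove a lower bound that holds for all experimental designs, and we construct a library that attains it. The logarithm of the optimal sample size is a sum of single-position rates plus a Gaussian second-order term. We evaluate the rate for bi-allelic $\lambda$-$\pi$ gauges as an explicit integral. Finally, we show that libraries in which positions mutate independently can require an arbitrarily large power of the optimal number of measurements.

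## 1 Introduction

High-throughput assays measure a sequence-function map on a library that usually covers a tiny fraction of sequence space. The map is then interpreted through statistics such as background-averaged epistatic coefficients or the weights of subsequences in a chosen gauge [2]. Most of these statistics average over backgrounds that were never measured, so their estimates rely on a prior.

Petti et al. [1] removed the computational obstacle to this kind of inference. If the kernel and the statistic both factor over positions, their kernel trick gives the exact posterior in time polynomial in the sequence length $\ell$ and the number of measurements $t$. They propose it as a way to study genetic interactions in much longer sequences. However, the posterior may be nearly the same as the prior. How far the method reaches therefore depends on how large $t$ must be when the library is chosen as well as possible. We answer this question for the same class of kernels and statistics, assuming that the single-position kernels are uniformly nondegenerate.

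### 1.1 Summary of contributions

1. The least number $t_\varepsilon$ of measurements that reduces the variance of a statistic to a fraction $\varepsilon$ of its prior value satisfies
$$\log t_\varepsilon=\sum_p R_p+\zeta_\varepsilon\Big(\sum_p V_p\Big)^{1/2}+o(\sqrt\ell).$$
Here $\zeta_\varepsilon$ is a normal quantile, and $R_p$ and $V_p$ depend only on position $p$ (Theorem 1). The positions may all be different. A one-parameter mixture of product distributions is an optimal library.

2. For two alleles, we compute the rate of the $\lambda$-$\pi$ gauges under geometric decay kernels (Theorem 2).

3. We find the exact exponent for libraries with independent positions. For every alphabet size, its ratio to the optimal exponent is unbounded (Theorem 3).

### 1.2 Related work

Estimating a linear functional of a Gaussian process is known as Bayesian quadrature [3], and noisy rates in fixed dimension are studied in [4]. For tensor product problems in growing dimension, exponential lower bounds have been proved without noise, using decomposable kernels [5, 7] and Schur products [6]. These bounds require special structure and do not identify the exponent of a general product functional. To our knowledge, neither that exponent nor the second-order term has been determined in the literature on noisy quadrature.

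The closest asymptotic results that we know concern composite quantum hypothesis testing. There the first-order exponent is expressed as a limit of optimization problems over an unbounded number of copies [8, 9]. Beigi, Rubboli and Tomamichel [10] prove that this limit is additive and characterize when a single copy suffices. Our quantity $D(q)$ in Section 5 is a quantum relative entropy, and Theorem 3(b) is the counterpart of their criterion. Theorems 1 and 2 give the answer, including its second-order term, in cases where that criterion fails.

Our main tool is Calderón's complex interpolation method [11, 12]. It is classical that a Hilbert space lies midway between a normed space and its conjugate dual [13], and derivatives of extremal functions were studied by Rochberg and Weiss [14]. Complex-analytic extrapolation has also been used to bound sample complexity in population recovery [15, 16]. The form of our expansion follows Strassen's in information theory [17].

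### 1.3 Outline

Section 2 sets up the problem. Section 3 proves the threshold, and Section 4 evaluates it for particular gauges. Section 5 treats libraries with independent positions. Two supporting lemmas are proved in the Appendix.

## 2 Preliminaries

### 2.1 Notation

Let $\mathcal A$ be an alphabet of size $\alpha\ge2$. A sequence-function map is a vector $f$ indexed by $\mathcal A^\ell$. Its prior is $N(0,K)$, where $K=\bigotimes_{p=1}^\ell K^p$. We assume that, for a fixed $\gamma>0$,
$$K^p_{c,c}\le1\quad\text{and}\quad K^p\succeq\gamma I\qquad\text{for all }p,c.\tag{1}$$
The geometric decay, connectedness and Jenga kernels in [1] all have unit diagonal. Our running example is the geometric decay kernel, whose factors are $K_\beta=\beta\mathbf 1\mathbf 1^T+(1-\beta)I$ with $0<\beta<1$.

For complex vectors we write
$$(a,b)=a^TKb,\qquad \|a\|^2=(\bar a,a).$$
Thus $\|a\|\le\|a\|_1$ and $|(a,b)|\le\|a\|_1\|Kb\|_\infty$. When discussing a single position we use the same notation and drop the superscript $p$. Standard basis vectors are denoted $e_x$ or $e_c$, and logarithms are natural.

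### 2.2 Gauge-fixed weights and other factorizable statistics

A statistic $m^Tf$ is *factorizable* if $m=\bigotimes_p m^p$ is real and nonzero. The kernel trick of [1] applies to these statistics. They include Fourier coefficients, background-averaged epistatic coefficients, and the weight of a subsequence $s$ on positions $S$ in a $\lambda$-$\pi$ gauge. For this weight, with $\eta=\lambda/(1+\lambda)$,
$$m^p=e_{s_p}-\eta\pi^p\quad(p\in S),\qquad m^p=\eta\pi^p\quad(p\notin S),\tag{2}$$
where $\pi^p$ is a distribution on $\mathcal A$. When $\lambda=\infty$, uniform $\pi^p$ gives the zero-sum gauge and point masses give the wild-type gauge.

We study relative variances, so we rescale to make $\|m^p\|=1$ for every $p$. We write $h=Km$.

### 2.3 Posterior variance

A design is a list $X=(x^1,\dots,x^t)$ of sequences, with repeats allowed. We observe $y_i=f_{x^i}+\xi_i$, where the $\xi_i\sim N(0,\sigma^2)$ are independent and $\sigma^2>0$. The statistic has prior variance 1 and posterior variance
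$$v(X)=1-h_X^T(K_{X,X}+\sigma^2I)^{-1}h_X.$$
Let $t_\varepsilon$ be the least size of a design with $v(X)\le\varepsilon$. Because $v(X)$ does not depend on $y$, choosing sequences adaptively cannot help. Because the posterior mean minimizes mean squared error, lower bounds on $t_\varepsilon$ apply to every estimator.

We use two standard estimates, in the spirit of Elfving's duality for optimal designs [18].

**Lemma 1.** *Let $a$ be a real vector indexed by sequences.*

*(a) Every design satisfies $1-v(X)\le\|m-a\|^2+\sigma^{-2}\sum_i(Ka)_{x^i}^2$.*

*(b) If $X$ consists of $t$ independent draws from a distribution $q$ whose support contains that of $a$, then*
$$\mathbb E\,v(X)\le\|m-a\|^2+\frac{1+\sigma^2}{t}\sum_{x:\,q_x>0}\frac{a_x^2}{q_x}.$$

*Proof.* For $g\in\mathbb R^t$ let $b=\sum_ig_ie_{x^i}$. Then
$$1-v(X)=\max_{g\neq0}\frac{(g^Th_X)^2}{\|b\|^2+\sigma^2\|g\|_2^2},\qquad g^Th_X=(b,m-a)+\sum_ig_i(Ka)_{x^i}.$$
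Part (a) follows from the Cauchy–Schwarz inequality.

For (b), take $g_i=a_{x^i}/(tq_{x^i})$. The estimator $g^Ty$ has mean squared error $\|m-b\|^2+\sigma^2\|g\|_2^2\ge v(X)$. We have $\mathbb Eb=a$, and both $\mathbb E\|b-a\|^2$ and $\mathbb E\|g\|_2^2$ are at most $t^{-1}\sum_xa_x^2/q_x$. ∎

Taking $a=m$ and $q\propto|m|$ gives
$$(1-\varepsilon)\,\sigma^2\|h\|_\infty^{-2}\le t_\varepsilon\le\big\lceil(1+\sigma^2)\|m\|_1^2/\varepsilon\big\rceil.\tag{3}$$
In general the two sides differ by a factor exponential in $\ell$. We will close this gap with a better choice of $a$.

## 3 The number of measurements needed to learn a factorizable statistic

In this section we determine $t_\varepsilon$ in terms of one holomorphic curve per position. Let $\Omega=\{z\in\mathbb C:|\operatorname{Re}z|<1\}$.

We use the following facts about a bounded holomorphic function $\phi$ on a strip [19, Chapters I and II]. It has boundary values almost everywhere and is their Poisson integral. If $\phi\not\equiv0$, these values are nonzero almost everywhere, and $\log|\phi|$ is at most the Poisson integral of its boundary values.

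**Definition 1.** A *design curve* for a single-position pair $(K,m)$ with $\|m\|=1$ is a bounded holomorphic map $F:\Omega\to\mathbb C^\alpha$ such that $F(0)=m$ and, for almost every real $\tau$,
$$\|F(1+i\tau)\|_1\le1,\qquad\|KF(-1+i\tau)\|_\infty\le1.$$
The *rate* and *dispersion* of the pair are
$$R(K,m)=-2\,(m,F'(0)),\qquad V(K,m)=4\|F'(0)\|^2-R(K,m)^2.$$
For other nonzero $m$, these are defined by first normalizing $m$.

Lemma 2 below shows that the design curve exists and is unique. For example, if $K=I$, then $F_c(z)=m_c|m_c|^z$. In that case $R$ is the entropy of the distribution $(m_c^2)$, and $V$ is the variance of $\log m_c^2$ under this distribution.

Let $\zeta_\varepsilon$ be the number that a standard normal variable exceeds with probability $\varepsilon$.

**Theorem 1.** *Fix $\alpha$, $\gamma$, $\sigma^2$ and $\varepsilon\in(0,1)$. Let $F^p$, $R_p$ and $V_p$ be the design curve, rate and dispersion of $(K^p,m^p)$. As $\ell\to\infty$, uniformly over product kernels satisfying (1) and factorizable statistics,*
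$$\log t_\varepsilon=\sum_{p=1}^\ell R_p+\zeta_\varepsilon\Big(\sum_{p=1}^\ell V_p\Big)^{1/2}+o(\sqrt\ell).$$
*The upper bound is attained, with $\mathbb E\,v(X)\le\varepsilon$, by independent draws from*
$$q^*_x=\mathbb E_\tau\prod_{p=1}^\ell\big|F^p_{x_p}(1+i\tau)\big|,\qquad\tau\text{ standard Cauchy}.$$

To draw a sequence from $q^*$, one first draws $\tau$ and then draws the characters independently with frequencies determined by $\tau$.

The numbers $R_p$ and $V_p$ are bounded in terms of $\alpha$ and $\gamma$. Equation (2) therefore gives the following consequence.

**Corollary 1.** *Let $\lambda>0$. For any $\lambda$-$\pi$ gauge-fixed weight that is not identically zero and has order $|S|=o(\sqrt\ell)$, the expansion holds with $R_p=R(K^p,\pi^p)$ and $V_p=V(K^p,\pi^p)$ at every position. In particular, neither term depends on $\lambda$ or on the subsequence.*

### 3.1 Properties of design curves

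**Lemma 2.** *Let $(K,m)$ be a single-position pair satisfying (1), with $\|m\|=1$.*

*(a) There is exactly one design curve $F$. It satisfies $F(\bar z)=\overline{F(z)}$ and $\|F(z)\|^2\le\alpha/\gamma$.*

*(b) For all $z\in\Omega$, $(F(-z),F(z))=1$ and $(F(-z),F'(z))=-R/2$. In particular, $\|F(i\tau)\|=1$.*

*(c) Let $G(z)=KF(-z)$. Almost everywhere on the line $\operatorname{Re}z=1$, we have $\|F\|_1=1$ and $F_cG_c=|F_c|$. If $m_c\ne0$, then also $|G_c|=1$ almost everywhere on this line.*

*(d) $R$ and $V$ are $O(1)$, and for $z,z'$ near $0$,*
$$\log\,(F(-z'),F(z))=-\tfrac R2(z-z')+\tfrac V8(z-z')^2+O\big((|z|+|z'|)^3\big).$$
*The neighborhood and the constants depend only on $\alpha$ and $\gamma$.*

*Proof.* (a) Existence is Lemma 4 in the Appendix. On the right boundary line, $\|F\|\le\|F\|_1\le1$. On the left one, $\|F\|^2\le\gamma^{-1}\|KF\|_2^2\le\alpha/\gamma$. This gives the bound on $\Omega$.

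If $F$ and $\tilde F$ are design curves, then $(\tilde F(-z),F(z))$ has modulus at most 1 on both boundary lines and equals 1 at $z=0$. It is therefore identically 1. The map $z\mapsto\overline{\tilde F(\bar z)}$ is also a design curve, so $(\overline{\tilde F(i\tau)},F(i\tau))=1$ for any two design curves, equal or not. Hence $\|F(i\tau)-\tilde F(i\tau)\|^2=0$. This proves uniqueness, the conjugation symmetry, and the first identity in (b).

(b) For real $\tau$, the same boundary estimate gives $|(F(-z),F(z+i\tau))|\le1$ on $\Omega$. For fixed $z$, the real part is thus maximized at $\tau=0$. Differentiating in $\tau$ shows that $(F(-z),F'(z))$ is real. A real-valued holomorphic function is constant, and this one equals $-R/2$ at 0.

(c) On this line, $\sum_cF_cG_c=1$, while $\sum_c|F_c|\le1$ and $|G_c|\le1$. This forces the first two claims. If $m_c\neq0$, then $F_c\ne0$ almost everywhere, which gives the third.

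(d) The function $\Gamma(z,z')=(F(-z'),F(z))$ is bounded by $\alpha/\gamma$ and equals 1 at the origin. Cauchy's estimates therefore bound the derivatives of $\log\Gamma$ uniformly near the origin. By (b), $\log\Gamma=0$ and $\partial_z\log\Gamma=-R/2$ when $z=z'$. Differentiating the second identity in (b) gives $(m,F''(0))=\|F'(0)\|^2$, so $\partial_z^2\log\Gamma(0,0)=V/4$. Now expand in $z$ around $z'$. ∎

Part (c) shows that $q^*$ is a probability distribution.

### 3.2 Building a better approximation to the statistic

For the rest of Section 3, write $R=\sum_pR_p$, $V=\sum_pV_p$ and $F=\bigotimes_pF^p$. The next lemma constructs a vector that is suitable for both parts of Lemma 1.

**Lemma 3.** *Consider a sequence of instances with $\ell\to\infty$ and $V/\ell\to\bar V\ge0$, and let $Z\sim N(0,\bar V)$. Let $\chi:\mathbb R\to[0,1]$ be smooth with support in $[b_-,b_+]$. There are real vectors $a$ and a constant $C$, depending only on $\chi$, such that*
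$$\|m-a\|^2\to\mathbb E(1-\chi(Z))^2,$$
$$|a_x|\le Ce^{(R+b_+\sqrt\ell)/2}\,q^*_x\quad\text{for all }x,\qquad\|Ka\|_\infty\le Ce^{-(R+b_-\sqrt\ell)/2}.$$

*Proof.* Define $\hat\chi$ by $\chi(u)=\int\hat\chi(s)e^{-isu}\,ds$. The function $\hat\chi$ is entire, and two integrations by parts give
$$|\hat\chi(s)|\le C'|s|^{-2}\max\big(e^{-b_-\operatorname{Im}s},e^{-b_+\operatorname{Im}s}\big).$$
For $|\operatorname{Im}s|<\sqrt\ell/2$, let
$$H(s)=e^{iRs/\sqrt\ell}\,F(2is/\sqrt\ell),\qquad\text{and set}\qquad a=\int_{\mathbb R}\hat\chi(s)H(s)\,ds.$$
Replacing $s$ by $-s$ conjugates the integrand, so $a$ is real.

For real $s$, the vector $H(s)$ has norm 1, and $H(0)=m$. Summing Lemma 2(d) over positions gives, for fixed real $s$ and $s'$,
$$\big(\overline{H(s')},H(s)\big)=\exp\Big(-\frac{V}{2\ell}(s-s')^2+O(\ell^{-1/2})\Big)\to\mathbb E\,e^{-i(s-s')Z}.$$
By dominated convergence, $\|a\|^2\to\mathbb E\chi(Z)^2$ and $(m,a)\to\mathbb E\chi(Z)$. This proves the first claim.

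For the other two, move the contour to the line $s=\frac{\sqrt\ell}{2}(\tau\mp i)$. For each $\ell$, this is justified by Cauchy's theorem and dominated convergence, since $H$ is bounded and $\hat\chi$ decays quadratically. On this line,
$$H(s)=e^{R(\pm1+i\tau)/2}F(\pm1+i\tau),\qquad|\hat\chi(s)|\,|ds|\le2C'e^{\pm b_\pm\sqrt\ell/2}\frac{d\tau}{1+\tau^2}.$$
The upper signs give the bound on $|a_x|$. The lower signs give the bound on $\|Ka\|_\infty$, because $\|KF(-1+i\tau)\|_\infty=\prod_p\|K^pF^p(-1+i\tau)\|_\infty\le1$. ∎

### 3.3 Proof of Theorem 1

Since $V/\ell$ is bounded, it suffices to prove that $(\log t_\varepsilon-R)/\sqrt\ell\to b_0:=\zeta_\varepsilon\sqrt{\bar V}$ along every sequence of instances with $V/\ell\to\bar V$. The argument includes the case $\bar V=0$.

*Lower bound.* Fix $b<b_-<b_0$. Since $\Pr(Z\le b_-)<1-\varepsilon$, we can choose $b_+$ and $\chi$ with $\mathbb E(1-\chi(Z))^2<1-\varepsilon$. By Lemmas 1(a) and 3, every design with $t\le e^{R+b\sqrt\ell}$ satisfies
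$$1-v(X)\le\|m-a\|^2+C^2e^{(b-b_-)\sqrt\ell}<1-\varepsilon$$
for large $\ell$. Hence $t_\varepsilon>e^{R+b\sqrt\ell}$.

*Upper bound.* Fix $b>b_+>b_0$. Since $\Pr(Z\ge b_+)<\varepsilon$, we can choose $b_-$ and $\chi$ with $\mathbb E(1-\chi(Z))^2<\varepsilon$. Draw $t=\lceil e^{R+b\sqrt\ell}\rceil$ sequences from $q^*$. By Lemmas 1(b) and 3,
$$\mathbb E\,v(X)\le\|m-a\|^2+(1+\sigma^2)C^2e^{(b_+-b)\sqrt\ell}<\varepsilon$$
for large $\ell$. Finally, $1-\sqrt\varepsilon\le\|a\|\le\|a\|_1\le Ce^{(R+b_+\sqrt\ell)/2}$. Thus $R+b\sqrt\ell\to\infty$, and rounding $t$ up is negligible. ∎

## 4 Rates for particular gauges

### 4.1 Wild-type and zero-sum gauges

Applying (3) and Theorem 1 to $\ell$ identical positions gives the single-position bounds
$$-2\log\|h\|_\infty\le R\le2\log\|m\|_1.\tag{4}$$
If $K$ has unit diagonal, then $|h_c|=|(e_c,m)|<1$ unless $m=\pm e_c$. So $R=0$ exactly when $m$ is supported on one character.

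For $K=K_\beta$, the bounds in (4) coincide in the three cases below. In each, $F(z)=e^{-Rz/2}m$ and $V=0$.

| Factor $m^p$ | Where it occurs | Rate |
|---|---|---|
| $e_c$ | wild-type gauge, $p\notin S$ | $0$ |
| $e_c-e_{c'}$ | wild-type gauge and background-averaged coefficients, $p\in S$ | $\log\frac{2}{1-\beta}$ |
| $\mathbf 1$ | zero-sum gauge, Fourier and background-averaged coefficients, $p\notin S$ | $\log\frac{\alpha}{1+(\alpha-1)\beta}$ |

These cases already follow from (3). Theorem 1 is needed for the gauges between them, in which $\pi$ favors a wild-type character without being concentrated on it.

### 4.2 Bi-allelic $\lambda$-$\pi$ gauges

**Theorem 2.** *Let $\mathcal A=\{0,1\}$, $K=K_\beta$ and $\pi=(1-\mu,\mu)$ with $0<\mu<1/2$. Put $m=\pi/\|\pi\|$ and $h=Km$. Then*
$$R(K_\beta,\pi)=-\log(h_0h_1)-\int_0^{\log(h_0/h_1)}\sqrt{1-\frac{4(1-\beta^2)^2m_0^2m_1^2}{1+\beta^2-2\beta\cosh\rho}}\;d\rho.$$

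Lemma 5 in the Appendix obtains $V$ by differentiating $R$, so both terms of the threshold are explicit. For $\beta=0.9$ and $\mu=0.1$, the formula gives $R\approx0.0093$, whereas (4) gives only $0.0019\le R\le0.0182$.

*Proof.* Write $E=(1-\beta^2)^2m_0^2m_1^2$, $d(\rho)=1+\beta^2-2\beta\cosh\rho$ and $\rho_*=\log(h_0/h_1)$. With $G$ as in Lemma 2, let $u=F_1G_1$ and $r=G_0/G_1$. By Lemma 2(b), $F_0G_0=1-u$.

*Step 1: a conserved quantity.* Since $F(-z)=K^{-1}G(z)$,
$$(1-\beta^2)^2F_0(z)F_1(z)F_0(-z)F_1(-z)=u(1-u)(1-\beta r)(1-\beta/r).$$
By Lemma 2(c), $u$ is real and $|r|=1$ almost everywhere on $\operatorname{Re}z=1$, so the right side is real there. The left side is bounded, holomorphic and even. It is thus real on both boundary lines, and hence constant. Evaluating at 0 gives
$$u(1-u)(1-\beta r)(1-\beta/r)=E.\tag{5}$$

*Step 2: the real segment.* Let
$$\mathcal O=\{(\rho,u)\in\mathbb R^2:|\rho|<\log(1/\beta),\ u(1-u)d(\rho)=E\}.$$
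By (5) at $z=0$, this set contains $(\rho_*,m_1h_1)$, where $\rho_*>0$ and $m_1h_1<1/2$. It is therefore a smooth closed curve, made of the two arcs
$$u_\pm(\rho)=\tfrac12\Big(1\pm\sqrt{1-4E/d(\rho)}\Big),\qquad d(\rho)\ge4E.$$

For $z\in[0,1)$, both $F$ and $G$ are real. By (5) and continuity, the point $(\rho,u)=(\log r,u)$ stays on $\mathcal O$ as long as $G_0$ and $G_1$ stay positive. Neither can reach zero, because $u$ and $1-u$ are bounded below on $\mathcal O$ and $F$ is bounded. So the point stays on $\mathcal O$ throughout $[0,1)$.

*Step 3: the endpoint.* The function $u$ is bounded and has real boundary values on $\operatorname{Re}z=1$. It extends across this line by Schwarz reflection, and Step 2 gives $0<u(1)<1$. Consequently $|G_0|$ and $|G_1|$ are bounded away from zero on a half-disc centered at 1. On this half-disc, $\log|G_c|$ is bounded and harmonic, and by Lemma 2(c) it vanishes almost everywhere on the diameter. Thus $G_c(z)\to1$ as $z\uparrow1$, and the path ends at a point of $\mathcal O$ with $\rho=0$.

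*Step 4: integration.* By Lemma 2(b),
$$R/2=F_0G_0'+F_1G_1'=(\log G_0)'-u\rho'.$$
Integrating over $[0,1)$ gives $R=-2\log h_0-2\int u\,d\rho$, where the integral is along the path. If the path follows the lower arc directly from $\rho_*$ to 0, the right side is
$$\hat R=-2\log h_0+2\int_0^{\rho_*}u_-(\rho)\,d\rho,$$
which is the stated formula.

The line $\rho=0$ cuts $\mathcal O$ into two mirror-image halves. Along each, $\int u\,d\rho=\pm A/2$, where $A>0$ is the area enclosed by $\mathcal O$. The actual path is homotopic in $\mathcal O$ to the direct one followed by some number of these halves. Hence $(R-\hat R)/A$ is an integer.

This integer is continuous in $\mu\in(0,1/2)$ by Lemma 5, so it is constant. As $\mu\to0$, we have $R\to0$ by (4), and $\hat R\to0$ because $h_0\to1$ and $u_-\le m_1h_1$ on $[0,\rho_*]$. Meanwhile $A\to2\log(1/\beta)$. The integer is therefore zero. ∎

## 5 Libraries with independent positions

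Many mutagenesis protocols draw the character at each position independently. In this section we determine what this restriction costs.

For a distribution $q$, let $A_q=\operatorname{diag}(q)K$. Since
$$(a,A_qb)=\sum_xq_x(Ka)_x(Kb)_x,\tag{6}$$
this operator is self-adjoint and positive semidefinite for our inner product. Its trace is at most 1. Decompose $m=\sum_\kappa m^{(\kappa)}$ into its eigenspaces, and let $J$ be the nonnegative random variable that equals $-\log\kappa$ with probability $\|m^{(\kappa)}\|^2$. For a single position, define
$$D(q)=\mathbb EJ\in[0,\infty],\qquad D^*=\inf_qD(q).$$

**Theorem 3.** *Suppose that all but a bounded number of positions carry the same pair $(K,m)$, and let $R$ and $D^*$ refer to this pair. Let $X$ consist of $t$ independent draws from a product distribution $\bigotimes_pq^p$.*

*(a) If $r<D^*$ and $t\le e^{r\ell}$, then $\mathbb E\,v(X)\to1$ uniformly over product distributions. If $r>D^*$ and $t\ge e^{r\ell}$, then some product distribution gives $\mathbb E\,v(X)\to0$.*

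*(b) If $K$ and $m$ have positive entries and $Km$ is not constant, then $D^*>R$.*

*(c) Let $K=K_\beta$ and $m\propto\pi=\big(1-\mu,\frac{\mu}{\alpha-1},\dots,\frac{\mu}{\alpha-1}\big)$ with $0<\mu<1/2$. Then*
$$R\le\frac{1-\beta}{\beta}\,\mu^2\Big(10+4\log\frac1\mu\Big),\qquad\liminf_{\beta\to1}\frac{D^*}{1-\beta}\ge2\mu(1-\mu).$$

Taking $\mu$ small and then $\beta$ close to 1 makes $D^*/R$ as large as we like. Thus, for every alphabet and every $M$, there are a geometric decay prior and a gauge with the following property. For any weight of fixed order and all large $\ell$, every library with independent positions needs more than $t_\varepsilon^M$ measurements.

*Proof of (a).* For a product distribution, $A_q=\bigotimes_pA_{q^p}$. The variable $J$ for the whole sequence is therefore a sum of independent single-position variables $J_p$.

Suppose $r<r'<r''<D^*$. At one position, $q\mapsto\mathbb E\min(J,L)$ is continuous and increases to $D(q)$ as $L\to\infty$. By compactness, a single $L$ makes it exceed $r''$ for every $q$. Chebyshev's inequality, applied to the truncated variables, then gives $\Pr(J<r'\ell)\to0$ uniformly. Let $a$ be the sum of the components $m^{(\kappa)}$ with $\kappa\le e^{-r'\ell}$. By Lemma 1(a) and (6),
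$$1-\mathbb E\,v(X)\le\Pr(J<r'\ell)+\sigma^{-2}te^{-r'\ell}\to0.$$

Now suppose $r>r'>D^*$. Use a distribution with $D<r'$ at the common positions and the uniform distribution at the others. Let $a$ be the sum of the components with $\kappa\ge e^{-r'\ell}$. The law of large numbers gives $\|m-a\|\to0$. Writing $a=A_qb$, we have $\sum_{q_x>0}a_x^2/q_x=(b,A_qb)\le e^{r'\ell}$. Lemma 1(b) completes the proof. ∎

*Proof of (b).* The function $D$ is an increasing limit of continuous functions, so it has a minimizer $q$. Since $D(q)$ is finite, $m$ lies in the range of $A=A_q$, and so $q$ has full support.

Let $\Psi(z)=A^{z/2}m$. Then $\|\Psi(i\tau)\|=1$. Also $\|\Psi(1+i\tau)\|_1\le1$, because $\|b\|_1^2\le\sum_c|b_c|^2/q_c=(\bar b,A^{-1}b)$ for every $b$. Hence $\phi(z)=(F(-z),\Psi(z))$ satisfies $|\phi|\le1$ for $0\le\operatorname{Re}z<1$. We have $\phi(0)=1$ and $\phi'(0)=(R-D^*)/2$.

Hopf's boundary lemma, applied to $1-\operatorname{Re}\phi$, shows that either $R<D^*$ or $\phi\equiv1$. Suppose the latter. The unit vectors $F(i\tau)$ and $\Psi(i\tau)$ then have inner product 1, so $F=\Psi$. By Lemma 2(c), each sum
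$$G_c(1+i\tau)=\sum_\kappa\kappa^{-(1+i\tau)/2}(Km^{(\kappa)})_c$$
has modulus 1. Such a sum has only one nonzero term, since otherwise the difference of its extreme frequencies would appear in its squared modulus.

Because $(Km^{(\kappa)})_c=\kappa m^{(\kappa)}_c/q_c$, the components $m^{(\kappa)}$ have disjoint supports. They are therefore nonnegative. Since $A$ has positive entries, each nonzero component has full support, so there is only one. Then $G(1)=\kappa^{-1/2}Km$, and $Km$ is constant, a contradiction. ∎

*Proof of (c).* Put $\delta=1-\beta$, $\theta=\alpha/(\alpha-1)\le2$ and $k=2(1-\theta\mu)\in[0,2]$. Let $N=\|\pi\|^2=1-\delta(2\mu-\theta\mu^2)$, and note that $N\ge\beta$.

*The bound on $R$.* With $\omega=\log(1/\mu)$, define
$$\nu(z)=\mu\,\frac{1+\cosh(\omega(1-z))}{1+\cosh\omega},\qquad\Psi(z)=\Big(1-\nu,\frac{\nu}{\alpha-1},\dots,\frac{\nu}{\alpha-1}\Big).$$
Then $\Psi(0)=\pi$ and
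$$\|\Psi\|^2=N+\delta\big[\theta|\nu-\mu|^2-k\operatorname{Re}(\nu-\mu)\big].\tag{7}$$
On $\operatorname{Re}z=1$ we have $\nu\in[0,4\mu^2]$, so $\|\Psi\|_1=1$. On the imaginary axis,
$$|\nu(i\tau)-\mu|^2\le\mu^2|1-e^{-i\omega\tau}|^2=2\mu^2\operatorname{Re}(1-e^{-i\omega\tau}).$$

Let $\phi(z)=(F(-z),\Psi(z))$ and $x=\operatorname{Re}z$, and consider the bounded harmonic function
$$U(z)=(1-x)\log N+\frac\delta N\Big[2\theta\mu^2\operatorname{Re}(1-e^{-\omega z})-k\operatorname{Re}(\nu-\mu)-k(\mu-4\mu^2)x\Big]$$
on $0\le x\le1$. When $x=0$, equation (7) and concavity of the logarithm give $\log|\phi|^2\le\log\|\Psi\|^2\le U$. When $x=1$, we have $\log|\phi|^2\le0\le U$. Hence $\log|\phi|^2\le U$ throughout, with equality at $z=0$.

By (7), the $x$-derivative of $\log|\phi|^2$ at 0 is $R-\delta k\nu'(0)/N$. Comparing this with the derivative of $U$ and using $-\log N\le(1-N)/N$, we obtain
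$$R\le-\log N+\frac\delta N\big[2\theta\mu^2\omega-k(\mu-4\mu^2)\big]\le\frac{\delta\mu^2}{N}\,(\theta+2\theta\omega+4k).$$
This implies the stated bound.

*The bound on $D^*$.* All error terms below are uniform in $q$. The eigenvalues of $A_q$ are those of $\beta\sqrt q\sqrt q^{\,T}+\delta\operatorname{diag}(q)$. By first-order perturbation theory, the largest is
$$\kappa_1=1-\delta(1-\|q\|_2^2)+O(\delta^2).$$
By interlacing, the others are at most $\delta$. Since $h_c=(\beta+\delta\pi_c)/\sqrt N$, equation (6) gives
$$(m,A_qm)=1-\delta(1-2q^T\pi+\|\pi\|_2^2)+O(\delta^2).$$

Let $s=1-\|m^{(\kappa_1)}\|^2$. We also have $(m,A_qm)=(1-s)\kappa_1+O(s\delta)$, so $s=\delta\|q-\pi\|_2^2+O(\delta^2)$. For any fixed $L$ and $\delta\le e^{-L}$,
$$D(q)\ge(1-s)(1-\kappa_1)+Ls=\delta\big(1-\|q\|_2^2+L\|q-\pi\|_2^2\big)+O_L(\delta^2).$$
Minimize over $q$, let $\delta\to0$, and then let $L\to\infty$. This gives $\liminf D^*/\delta\ge1-\|\pi\|_2^2\ge2\mu(1-\mu)$. ∎

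## 6 Discussion

The kernel trick of [1] computes the posterior of a gauge-fixed weight at any sequence length, and Theorem 1 says when that posterior is informative. With a common rate $R>0$ per position, $t$ measurements reach sequences of length about $(\log t)/R$. No estimator, regularizer or adaptive protocol does better. A single library can serve all weights up to a fixed order, since mixing their polynomially many optimal libraries costs only a polynomial factor in Lemma 1(b).

The choice of gauge has no effect on predictions, but it changes the amount of data needed to resolve a weight by an exponential factor. For low-order weights and $\lambda>0$, this cost is governed by $\pi$. Theorem 3 shows that sampling from $\pi$, or from any other product distribution, can be very wasteful. The curve used in part (c) suggests the reason: on a smooth landscape, it is cheaper to measure at a range of mutation rates of order $\mu^2$ and extrapolate to the rate $\mu$.

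Our results concern variance relative to the prior, with hyperparameters that are known and satisfy (1). They do not cover kernels whose per-position correlations tend to 1 as $\ell$ grows, or general variance component kernels. The lower bound uses $\sigma^2>0$, and we have not determined the exponent for noise-free measurements.

## References

1. S. Petti, C. Martí-Gómez, J. B. Kinney, J. Zhou and D. M. McCandlish. On learning functions over biological sequence space: relating Gaussian process priors, regularization, and gauge fixing. *J. Math. Biol.* 92:78, 2026. arXiv:2504.19034.
2. A. Posfai, J. Zhou, D. M. McCandlish and J. B. Kinney. Gauge fixing for sequence-function relationships. *PLoS Comput. Biol.* 21:e1012818, 2025.
3. A. O'Hagan. Bayes–Hermite quadrature. *J. Statist. Plann. Inference* 29, 1991.
4. X. Cai, C. T. Lam and J. Scarlett. On average-case error bounds for kernel-based Bayesian quadrature. arXiv:2202.10615.
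5. E. Novak and H. Woźniakowski. Intractability results for integration and discrepancy. *J. Complexity* 17, 2001.
6. A. Hinrichs, D. Krieg, E. Novak and J. Vybíral. Lower bounds for the error of quadrature formulas for Hilbert spaces. arXiv:2004.00274.
7. E. Novak and F. Pillichshammer. Intractability results for integration in tensor product spaces. arXiv:2404.17163.
8. M. Berta, F. Brandão and C. Hirche. On composite quantum hypothesis testing. *Comm. Math. Phys.* 385, 2021.
9. K. Fang, H. Fawzi and O. Fawzi. Generalized quantum asymptotic equipartition. arXiv:2411.04035.
10. S. Beigi, R. Rubboli and M. Tomamichel. Additivity of quantum relative entropies as a single-copy criterion. arXiv:2507.05696.
11. A. P. Calderón. Intermediate spaces and interpolation, the complex method. *Studia Math.* 24, 1964.
12. J. Bergh and J. Löfström. *Interpolation Spaces: An Introduction.* Springer, 1976.
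13. G. Pisier. The operator Hilbert space OH, complex interpolation and tensor norms. *Mem. Amer. Math. Soc.* 122, 1996.
14. R. Rochberg and G. Weiss. Derivatives of analytic families of Banach spaces. *Ann. of Math.* 118, 1983.
15. A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. *FOCS*, 2013.
16. Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.
17. V. Strassen. Asymptotische Abschätzungen in Shannons Informationstheorie. *Trans. Third Prague Conf. Information Theory*, 1962.
18. G. Elfving. Optimum allocation in linear regression theory. *Ann. Math. Statist.* 23, 1952.
19. J. B. Garnett. *Bounded Analytic Functions.* Academic Press, 1981.

## A Appendix

### A.1 Existence of design curves

For norms $N_-$ and $N_+$ on $\mathbb C^\alpha$, define
$$[N_-,N_+](a)=\inf_F\ \max_\pm\ \sup_\tau N_\pm(F(\pm1+i\tau)).$$
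The infimum is over bounded continuous maps on $\overline\Omega$ that are holomorphic in $\Omega$ and satisfy $F(0)=a$. This is a norm. Calderón's duality theorem states that its dual norm is $[N_-^*,N_+^*]$ ([11]; [12, Corollary 4.5.2]). The following consequence is classical [13].

**Lemma 4.** *Every real $m$ with $\|m\|=1$ has a design curve.*

*Proof.* The norms $N_+(a)=\|a\|_1$ and $N_-(a)=\|Ka\|_\infty$ are dual to each other under $(\cdot,\cdot)$. By the duality theorem and the reflection $z\mapsto-z$, the norm $N=[N_-,N_+]$ is its own dual. It is also invariant under complex conjugation, so $\|a\|^2=(\bar a,a)\le N(a)^2$. Taking duals reverses this inequality, and therefore $N=\|\cdot\|$.

Thus there are maps $F_n$ with $F_n(0)=m$ and boundary norms at most $1+1/n$. Their boundary values have a weak-$*$ convergent subsequence. By the Poisson formula, this subsequence converges locally uniformly in $\Omega$ to a holomorphic map whose boundary values are the weak-$*$ limit. Norm bounds pass to weak-$*$ limits, so this map is a design curve. ∎

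### A.2 The dispersion as a derivative of the rate

**Lemma 5.** *For fixed $K$, the rate is continuously differentiable on the real sphere $\|m\|=1$. Moreover, $V=\frac14\|\nabla R\|^2$, where the gradient is taken along the sphere with respect to $(\cdot,\cdot)$.*

*Proof.* The compactness argument in Lemma 4, together with uniqueness, shows that $F$ depends continuously on $m$, locally uniformly in $\Omega$. Write $F'(0)=-\frac R2m+n$. Then $(m,n)=0$ and $V=4\|n\|^2$, and both $R$ and $n$ are continuous in $m$.

Let $\tilde m$ be a second point of the sphere, with corresponding $\tilde F$, $\tilde R$ and $\tilde n$. The function $\psi(z)=(\tilde F(-z),F(z))$ has modulus at most 1 on $\Omega$. The Schwarz–Pick lemma gives $|\psi'(0)|\le1-(m,\tilde m)^2\le\|\tilde m-m\|^2$. On the other hand,
$$\psi'(0)=\tfrac12(\tilde R-R)(m,\tilde m)+(\tilde m-m,\,n+\tilde n).$$
Hence $\tilde R-R=-4(n,\tilde m-m)+o(\|\tilde m-m\|)$, so $\nabla R=-4n$. ∎
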